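# Classification of the Viscosity Solutions of a Two-Asset Investment Model with Singular Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hamilton-Jacobi-Bellman variational inequality of the infinite horizon consumption problem with a bond, one stock of higher mean return, and proportional transaction costs. The utility may be any continuous, concave, nondecreasing function on $[0,\infty)$ with sublinear growth. When the value function is finite, we determine all continuous constrained viscosity solutions, with no assumption on their growth or shape. They form a half-line whose endpoint is the value function, and they are parametrized by the coefficient of an explicit homogeneous function at infinity. The value function is the only concave solution if and only if the discount rate exceeds an explicit threshold. When the value function is infinite, there is no solution.

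## 1. Introduction

An agent divides her wealth between a bond and a stock, consumes out of the bond account, and pays a fee proportional to the size of each transfer. Tourin and Zariphopoulou (1994) showed that her value function is a constrained viscosity solution of a variational inequality with gradient constraints. Their main theorem states that it is the only solution which is concave and uniformly continuous. They also remarked that a numerical scheme with poor data on an artificial boundary may select some other solution.

Our aim is to find every continuous solution of this equation. In particular, we determine for which parameters the above uniqueness statement is true, and what replaces it otherwise.

The model is as follows. One unit of wealth in the stock is bought for $\bar q=1+\lambda$ and sold for $\underline q=1-\mu$. The holdings $z_t=(x_t,y_t)$ in bond and stock obey

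$$dx_t=(rx_t-C_t)\,dt-\bar q\,dM_t+\underline q\,dN_t,\qquad dy_t=by_t\,dt+\sigma y_t\,dW_t+dM_t-dN_t. \tag{1.1}$$

Here $W$ is a Brownian motion, and the controls are adapted to its augmented filtration. The consumption rate $C\ge0$ is locally integrable, and the cumulative purchases $M$ and sales $N$ are right continuous and nondecreasing. With $\beta$ denoting the discount rate, we assume throughout that

$$b>r>0,\quad \sigma\ne0,\quad \beta>0,\quad \lambda\ge0,\quad 0\le\mu<1,\quad \lambda+\mu>0. \tag{1.2}$$

The *liquidation value* of $z=(x,y)$ is $\ell(z)=\min\{x+\underline qy,\ x+\bar qy\}$, and we put $\Omega=\{\ell>0\}$. A policy is *admissible* if it keeps $z_t$ in $\bar\Omega$. The utility satisfies

$$U:[0,\infty)\to[0,\infty)\text{ is continuous, concave and nondecreasing},\quad U(0)=0,\quad \lim_{c\to\infty}U(c)/c=0. \tag{1.3}$$

The condition $U(0)=0$ is only a normalization. The *value function* is the supremum over admissible policies

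$$V(z)=\sup E\int_0^\infty e^{-\beta t}U(C_t)\,dt\in[0,\infty],\qquad z\in\bar\Omega .$$

Put $\tilde U(\zeta)=\sup_{c\ge0}(U(c)-c\zeta)$ and

$$\mathcal Lw=\tfrac12\sigma^2y^2w_{yy}+byw_y+rxw_x,\quad L_0w=\beta w-\mathcal Lw,\quad L_1w=\bar qw_x-w_y,\quad L_2w=w_y-\underline qw_x .$$

The Hamilton-Jacobi-Bellman equation is

$$\min\{L_0w-\tilde U(w_x),\ L_1w,\ L_2w\}=0. \tag{1.4}$$

For $U\equiv0$ it reduces to

$$\min\{L_0w,\ L_1w,\ L_2w\}=0. \tag{1.5}$$

In Section 4 we construct, by quadratures, an exponent $p>0$ and a solution $h$ of (1.5) which is positive in $\Omega$, homogeneous of degree $p$, and normalized by $h(1,0)=1$. Neither depends on $U$. We also set $\beta_*=r+(b-r)\tau$, where $\tau>1$ is the unique root of

$$\int_\tau^\infty\left[\frac1{t(t-1)}-\frac1{t(t-1)+2\sigma^{-2}(b-r)(t-\tau)}\right]dt=\log\frac{1+\lambda}{1-\mu}. \tag{1.6}$$

**THEOREM.** *Assume (1.2) and (1.3), and let $\mathcal S$ be the set of all constrained viscosity solutions $w\in C(\bar\Omega)$ of (1.4).*

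*(i) If $V$ takes the value $+\infty$, then $\mathcal S$ is empty. This cannot happen if $p\ge1$.*

*(ii) Let $V$ be finite. Then $V(z)=o(|z|^p)$ at infinity. For every $w\in\mathcal S$ the limit*

$$A(w)=\lim_{x\to\infty}x^{-p}w(x,0)$$

*exists, and $w\mapsto A(w)$ is a bijection of $\mathcal S$ onto $[0,\infty)$. Its inverse $A\mapsto u_A$ satisfies $u_0=V$ and*

$$\max\{V,Ah\}\le u_A\le V+Ah,\qquad 0\le u_{A'}-u_A\le(A'-A)h\quad(A\le A'). \tag{1.7}$$

*(iii) Let $V$ be finite. If $p\le1$, every $u_A$ is concave, and it is uniformly continuous whenever $V$ is. If $p>1$, no $u_A$ with $A>0$ is concave or uniformly continuous.*

*(iv) We have $p>1$ if and only if $\beta>\beta_*$.*

Thus a finite value function is the least element of $\mathcal S$, and it is singled out by the scalar condition $\liminf_{x\to\infty}x^{-p}w(x,0)=0$.

For $\beta>\beta_*$, the uniqueness statement of Tourin and Zariphopoulou holds, and either of its two restrictions suffices. For $\beta\le\beta_*$ it is false. Indeed, $U(c)=c^\gamma/\gamma$ with small $\gamma>0$ meets all their hypotheses, its value function is uniformly continuous by Proposition 2.2, and every $u_A$ lies in their class. Note that $\beta_*>b$, and that $\beta_*\to\infty$ as the costs tend to zero.

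We next place the result in the literature. Davis and Norman (1990) and Shreve and Soner (1994) solved the problem for power utility. Uniqueness theorems for viscosity solutions were later proved by Kabanov and Klüppelberg (2004) and De Vallière, Kabanov and Lépinette (2016) for general solvency cones, by Belak, Menkens and Sass (2015) for terminal wealth, and by Altarovici, Reppen and Soner (2017) with fixed costs added. Several of these works treat more general markets than ours. Theorems of this kind restrict the competing solutions at infinity, for instance through a Lyapunov function. Here the behavior at infinity is derived from the equation, and all solutions are found. We know of no earlier classification for (1.4).

Extra solutions as such are not a new phenomenon. Without costs they are visible in the linearized equation of Karatzas, Lehoczky, Sethi and Shreve (1986), and Hosoya (2022) exhibits them in deterministic growth models.

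Several of our tools are borrowed. For $p<1$, the function $h$ solves the long-run problem of Dumas and Luciano (1991) and of Gerhold, Guasoni, Muhle-Karbe and Schachermayer (2014). Our description of it by a shadow price and an integral condition follows the well-posedness analyses of Choi, Sîrbu and Žitković (2013) and Hobson, Tse and Zhu (2019). That costs restrain even a risk-neutral investor was observed by Guasoni and Mayerhofer (2019). The concavity argument is in the spirit of Alvarez, Lasry and Lions (1997).

The closest result in form is the classification of positive solutions in cones by Armstrong, Sirakov and Smart (2012), and we share its use of rescaling and the strong maximum principle. Their operators are uniformly elliptic. Equation (1.4) diffuses in one direction only and has gradient constraints, so their Harnack inequalities are not available. Theorem 5.1 below takes their place.

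Section 2 collects elementary facts about $V$, and Section 3 treats viscosity solutions. Section 4 constructs $p$ and $h$. Section 5 proves the comparison and growth estimates. Section 6 completes the proof of the Theorem and applies it to truncated domains. Section 7 concludes.

## 2. Elementary properties of the value function

The cone $\bar\Omega$ is generated by $(\bar q,-1)$ and $(-\underline q,1)$. We write $z\preceq z'$ if $z'-z\in\bar\Omega$, and the word *nondecreasing* for functions on $\bar\Omega$ refers to this order. Let

$$e_1=(1,0),\qquad k=\tfrac12(\underline q+\bar q),\qquad n(z)=x+ky,\qquad T_R=\{z\in\bar\Omega:n(z)\le R\}.$$

On $\bar\Omega$ we have $n\asymp|z|$, where $\asymp$ means that the ratio lies between two positive constants. Also $L_1n>0$ and $L_2n>0$. Sets such as $\{n=R\}$ are always taken inside $\bar\Omega$.

For $s>0$ define

$$F_s(t)=\frac2{\sigma^2}\Big(r-\frac\beta s+(b-r)t\Big)+(s-1)t^2 .$$

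If $f>0$ is $C^2$ and homogeneous of degree one, Euler's identity gives

$$L_0(f^s)=-\frac{s\sigma^2}2\,f^s\Big[F_s\Big(\frac{yf_y}f\Big)+\frac{y^2f_{yy}}f\Big]. \tag{2.1}$$

The function $F_s(t)$ is strictly increasing in $s$. Let $p_0\in(0,1)$ be the root of

$$\beta=rp_0+\frac{p_0(b-r)^2}{2\sigma^2(1-p_0)}.$$

Then $F_{p_0}(t)=-(1-p_0)(t-\pi_0)^2$, where $\pi_0=(b-r)/(\sigma^2(1-p_0))>0$.

For $m>0$, let $V^m$ and $\bar V^m$ be the value functions for the utilities $U(c\wedge m)$ and $U(m+c)-U(m)$. Both utilities satisfy (1.3).

**PROPOSITION 2.1.** *The function $V$ is concave and nondecreasing, and $V^m\uparrow V$ as $m\to\infty$. Moreover,*

$$V\le V^m+\bar V^m,\qquad V^m(z)+\bar V^m(z')\le V(z+z'). \tag{2.2}$$

*Proof.* Sums and positive multiples of admissible policies are admissible for the corresponding endowments, and every point of $\bar\Omega$ has an admissible policy, namely liquidation. This gives concavity and monotonicity. Monotone convergence gives $V^m\uparrow V$.

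The first inequality in (2.2) follows from $U(c)\le U(c\wedge m)+U(m+c)-U(m)$. For the second, take policies for $z$ and $z'$ with consumption rates $C$ and $C'$. Replacing $C$ by $C\wedge m$ preserves admissibility. Add the two policies and note that, by concavity,

$$U(C\wedge m+C')\ge U(C\wedge m)+U(m+C')-U(m).\qquad\square$$

**LEMMA 2.1.** *If $f:\bar\Omega\to[0,\infty)$ is concave and nondecreasing, and $\sup_{\ell\le\delta}f\to0$ as $\delta\to0$, then $f$ is uniformly continuous.*

*Proof.* The point $z^\circ=z-\ell(z)e_1$ lies on $\partial\Omega$. By concavity,

$$f(z+\delta e_1)-f(z)\le f(z^\circ+\delta e_1)-f(z^\circ)\le\sup_{\ell\le\delta}f .$$

It remains to note that $z'\preceq z+C|z-z'|e_1$ for a fixed constant $C$. $\square$

**PROPOSITION 2.2.** *If $U(c)\le K(1+c)^\gamma$ with $0<\gamma<p_0$, in particular if $U$ is bounded, then $V$ is finite, uniformly continuous, and zero on $\partial\Omega$.*

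*Proof.* For each $\varepsilon>0$ we have $U(c)\le\beta\varepsilon+K_\varepsilon c^\gamma$. Let $q\in\{\underline q,\bar q\}$. By (1.1), the process $X=x+qy\ge0$ satisfies

$$dX_t=(rX_t-C_t)\,dt+qy_t\big((b-r)\,dt+\sigma\,dW_t\big)-(\bar q-q)\,dM_t-(q-\underline q)\,dN_t .$$

Hence $C$ can be financed from the wealth $x+qy$ in the market without costs. For $\gamma<p_0$, the value of that problem with utility $c^\gamma$ is a finite multiple of $(x+qy)^\gamma$ (Merton (1971), Karatzas et al. (1986)). Thus $V\le\varepsilon+C_\varepsilon\ell^\gamma$, and Lemma 2.1 applies. $\square$

## 3. Viscosity solutions and the state constraint

**DEFINITION 3.1.** An upper semicontinuous function $w$ is a *subsolution* of (1.4) on a set if

$$\min\{\beta w-\mathcal L\phi-\tilde U(\phi_x),\ L_1\phi,\ L_2\phi\}\le0$$

at every point of the set where $w-\phi$ has a local maximum relative to $\bar\Omega$, for every $C^2$ function $\phi$. Lower semicontinuous *supersolutions* are defined with local minima and the reverse inequality. If no set is named, it is $\Omega$. A *constrained viscosity solution* is a continuous function which is a subsolution on $\bar\Omega$ and a supersolution in $\Omega$.

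We have $L_1\phi+L_2\phi=(\bar q-\underline q)\phi_x$. The definition is therefore unchanged if we replace $\tilde U(\phi_x)$ by $\tilde U(\phi_x^+)$ and then take the maximum of the whole expression with $-1$. The resulting operator is finite, continuous and proper, so the results of Crandall, Ishii and Lions (1992), cited below as CIL, apply.

Since $\tilde U\ge0$, subsolutions of (1.5) are subsolutions of (1.4), and supersolutions of (1.4) are supersolutions of (1.5).

**PROPOSITION 3.1.** *A function $w\in C(\bar\Omega)$ belongs to $\mathcal S$ if and only if it is a viscosity solution of (1.4) in $\Omega$ and vanishes on $\partial\Omega$. Every such function is nonnegative and nondecreasing.*

*Proof.* Suppose that $w=0$ on $\partial\Omega$. At a nonzero boundary point, the tangential derivative of a test function vanishes, so $L_1\phi=0$ or $L_2\phi=0$. At the origin the first entry of the minimum is $-\tilde U(\phi_x)\le0$. This proves the "if" part.

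Now let $w\in\mathcal S$. The viscosity inequalities $L_1w\ge0$ and $L_2w\ge0$ mean that $w$ is nondecreasing along the two generators of $\bar\Omega$ (see Bardi and Capuzzo-Dolcetta (1997), Chapter II). So $w$ is nondecreasing.

To prove $w\ge0$, fix $z_0=(x_0,0)$ with $x_0>0$ and put $\phi=-j|z-z_0|^2$. Let $z_j$ minimize $w-\phi$ over a small closed ball about $z_0$. Then $j|z_j-z_0|^2\to0$ as $j\to\infty$. The supersolution inequalities give $\phi_x(z_j)\ge0$ and

$$\beta w(z_j)\ge\mathcal L\phi(z_j)\ge-(\sigma^2+2b)\,jy_j^2\to0 .$$

Hence $w(z_0)\ge0$, and $w\ge0$ on $\bar\Omega$ by monotonicity and continuity.

It remains to show that $w\le0$ on $\partial\Omega$. Fix $\gamma\in(0,p_0)$, $R>0$, $\varepsilon>0$ and an integer $j\ge2$. For $q\in(\underline q,\bar q)$ and $\delta\in(0,1)$ let

$$f=x+qy+\delta,\qquad \phi=\varepsilon+Kf^\gamma+(n/R)^j\max_{T_R}w .$$

The quadratic $F_\gamma$ is negative and has a negative leading coefficient. Therefore

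$$L_0(f^\gamma)\ge-\tfrac12\gamma\sigma^2f^\gamma F_\gamma(qy/f)\ge c_0f^\gamma(1+y^2/f^2)\ge c_1n^\gamma ,$$

with $c_0,c_1>0$ independent of $q$ and $\delta$. Also $|L_0(n^j)|\le C_jn^j$, and $\tilde U(\zeta)\to0$ as $\zeta\to\infty$. We can thus choose $K$, independent of $q$ and $\delta$, so that on $T_R$

$$L_0\phi\ge\beta\varepsilon>\tilde U(\phi_x),\qquad L_1\phi>0,\qquad L_2\phi>0 .$$

We have $w<\phi$ on $\{n=R\}$, and $w$ is a subsolution on $\bar\Omega$. So $w-\phi$ has no positive maximum on $T_R$. Letting $\delta\to0$ and $q\to\underline q$ or $q\to\bar q$, we get

$$w\le\varepsilon+(n/R)^j\max_{T_R}w\qquad\text{on }\partial\Omega\cap\{n<R\}.$$

Now let $j\to\infty$ and $\varepsilon\to0$, and recall that $R$ is arbitrary. $\square$

We need one result from dynamic programming.

**THEOREM 3.1.** *If $U$ is bounded and satisfies (1.3), then $V\in\mathcal S$.*

Theorem 10.1 of De Vallière, Kabanov and Lépinette (2016), used here without jumps, states that a value function which is continuous up to the boundary is a viscosity solution in $\Omega$. See also Theorem 3.2 of Tourin and Zariphopoulou (1994). Propositions 2.2 and 3.1 supply the rest. The former paper stops the state on $\partial\Omega$. This gives the same value, since no consumption can be financed from a boundary point.

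The next lemma reduces comparison questions for (1.4) to (1.5).

**LEMMA 3.1.** *Let $u$ be a subsolution and $v$ a supersolution of (1.4) in an open set $O\subset\Omega$.*

*(a) The function $u-v$ is a subsolution of (1.5) in $O$.*

*(b) Suppose that $O=\Omega$ and $u\in C(\bar\Omega)$, and let*

$$\hat u(z)=\max\{\tfrac12u(z_1)+\tfrac12u(z_2):\ z_1,z_2\in\bar\Omega,\ z_1+z_2=2z\}.$$

*Then $\hat u-v$ satisfies the subsolution inequality for (1.5) at every $z\in\Omega$ whose maximizing pairs all lie in $\Omega\times\Omega$.*

*Proof.* In case (a) put $d=1$ and $\hat u=u$. In case (b) put $d=2$. The pairs with midpoint in a given compact set form a compact set, so $\hat u$ is upper semicontinuous.

Let $\hat u-v-\phi$ have a strict local maximum at a point $z_0$ as in the statement, with $L_1\phi(z_0)>0$ and $L_2\phi(z_0)>0$. In particular $\phi_x(z_0)>0$. We must show that $\beta(\hat u-v)(z_0)\le\mathcal L\phi(z_0)$.

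Write $\bar z=d^{-1}\sum_iz_i$ and maximize

$$d^{-1}\sum_{i=1}^du(z_i)-v(z')-\phi(z')-\frac j2|\bar z-z'|^2$$

over $z_i\in\bar\Omega$, with $\bar z$ and $z'$ in a small closed ball about $z_0$. By CIL, Proposition 3.7, along a subsequence $j\to\infty$ the maximizers satisfy

$$\bar z,z'\to z_0,\qquad j|\bar z-z'|^2\to0,\qquad d^{-1}\sum_iu(z_i)-v(z')\to(\hat u-v)(z_0),$$

and $(z_i)$ tends to a maximizing tuple for $\hat u(z_0)$. So all the points are interior for large $j$.

Put $\zeta=j(\bar z-z')$. CIL, Theorem 3.2, gives matrices $X_i,Y$ with

$$(\zeta,X_i)\in\bar J^{2,+}u(z_i),\qquad(\zeta-D\phi(z'),\,Y-D^2\phi(z'))\in\bar J^{2,-}v(z').$$

Its matrix inequality, applied to the vectors $(0,y_i)$ and $(0,y')$, yields

$$d^{-1}\sum_iy_i^2(X_i)_{22}-y'^2Y_{22}\le3j|\bar z-z'|^2 .$$

Since $v$ is a supersolution, $\zeta-D\phi(z')$ satisfies both gradient constraints, and $\tilde U(\zeta_1-\phi_x(z'))<\infty$. Hence $\zeta$ satisfies both constraints strictly, and the first entry of the minimum is nonpositive for $u$ at each $z_i$. Average these inequalities, subtract the corresponding one for $v$, and use $\tilde U(\zeta_1)\le\tilde U(\zeta_1-\phi_x(z'))$. As the drift is linear in $z$, we obtain

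$$\beta\Big(d^{-1}\sum_iu(z_i)-v(z')\Big)\le\mathcal L\phi(z')+Cj|\bar z-z'|^2 .$$

Let $j\to\infty$. $\square$

## 4. The case of zero utility

We call the case $\pi_0=1$ *exceptional*, and there we set $p=p_0$.

In the *regular* case $\pi_0\ne1$, let $E$ be whichever of $(0,1)$ and $(1,\infty)$ contains $\pi_0$. Let $p_1>p_0$ be the value of $s$ at which $\max\{F_s(0),F_s(1)\}=0$. For $p_0<s<p_1$ put

$$\kappa(t)=t(1-t),\qquad g_s=\frac1{\kappa-F_s}-\frac1\kappa=\frac{F_s}{\kappa(\kappa-F_s)},$$

$$J_s=\{t\in E:F_s(t)>0\},\qquad I(s)=\int_{J_s}g_s\,dt .$$

The set $J_s$ is an interval, because $F_s$ is concave if $s<1$ and increasing on $[0,\infty)$ if $s\ge1$.

**PROPOSITION 4.1.** *In the regular case there is a unique $p\in(p_0,p_1)$ such that*

$$I(p)=\log(\bar q/\underline q). \tag{4.1}$$

*In both cases, $p>1$ if and only if $\beta>\beta_*$.*

*Proof.* On $\bar J_s$ the functions $\kappa$ and $\kappa-F_s$ are nonzero and have the same sign. This is clear if $E=(1,\infty)$. If $E=(0,1)$, it holds because $\kappa-F_s$ is concave and equals $\kappa>0$ at both ends of $J_s$. Thus $g_s>0$ on $J_s$, and $I(s)<\infty$ because $g_s=O(t^{-2})$.

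We may write $I(s)=\int_E[(\kappa-F_s^+)^{-1}-\kappa^{-1}]\,dt$. The integrand is continuous and nondecreasing in $s$. So $I$ is continuous and strictly increasing, and $I(p_0+)=0$.

The function $F_{p_1}$ is positive at $\pi_0$, nonpositive at $0$ and $1$, and zero at one of these two points. It is either concave or increasing on $[0,\infty)$. It therefore has a simple zero at an endpoint of $E$ and is positive just inside $E$. Since

$$g_s\ge\frac{F_s}{|\kappa|(|\kappa|+F_s)}\quad\text{on }J_s,$$

monotone convergence gives $I(p_1-)=\infty$. This proves the first claim.

If $\beta\le b$, then $F_1(1)\ge0$, and $p<1$ in both cases. If $\beta>b$, then $F_1(0)<F_1(1)<0$. We are then in the regular case, with $p_1>1$ and $E=(1,\infty)$, and $p>1$ if and only if $I(1)<\log(\bar q/\underline q)$. Now $I(1)$ is the integral in (1.6) with $(\beta-r)/(b-r)$ in place of $\tau$. That integral decreases continuously and strictly from $\infty$ to $0$ as $\tau$ runs over $(1,\infty)$. $\square$

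From now on $F=F_p$ and $g=g_p$. We first construct $h$ in the regular case.

If $p\le1$, let $S=J_p$. If $p>1$, the convex quadratic $F$ has a negative root $t_a$, and a second interval is needed. For $t<t_a$ we have

$$F(1-t)-F(t)=(1-2t)\big(2\sigma^{-2}(b-r)+p-1\big)>0,\qquad\kappa(1-t)=\kappa(t)<0 .$$

Hence $1-t\in J_p$ and $0<g(t)<g(1-t)$, so that

$$0<\int_{-\infty}^{t_a}g\,dt<\log(\bar q/\underline q). \tag{4.2}$$

The concave quadratic $\kappa-F$ is negative at $t_a$ and positive at $0$. It has a simple zero $t_c\in(t_a,0)$ and is negative to the left of $t_c$. On $(t_a,t_c)$ we have $g<0$, and $g$ has a pole at $t_c$. So there is a unique $t_b\in(t_a,t_c)$ with $\int_{-\infty}^{t_b}g\,dt=0$. For $p>1$ we let $S=(-\infty,t_b)\cup J_p$.

For every $p$, we have $F\le0$ outside $S$ and $\kappa/(\kappa-F)>0$ on $\bar S$. The points $0$ and $1$ lie outside $\bar S$. Define

$$q(t)=\bar q\exp\Big(-\int_{-\infty}^tg\,1_S\Big),\qquad\xi(t)=\exp\int_0^tt'g(t')1_S(t')\,dt' .$$

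By (4.1) and (4.2), $\underline q<q<\bar q$ on $S$. Outside $S$, the function $q$ equals $\bar q$ to the left of $J_p$ and $\underline q$ to the right. Moreover $q(-\infty)=\bar q$ and $q(+\infty)=\underline q$.

The curve $\Gamma(t)=(1-t,\ t/q(t))$ satisfies

$$\det(\Gamma,\Gamma')=(1+\kappa g1_S)/q>0,$$

because $1+\kappa g=\kappa/(\kappa-F)$. Its second coordinate has the sign of $t$, and its limiting directions are the generators of $\bar\Omega$. So it meets each ray of $\Omega$ exactly once. Let $\pi(z)$ be the parameter of the ray through $z$. It increases with $y/n$, and we use the words *above* and *below* for this ordering of the rays. With $q=q(\pi)$ we have $z=(x+qy)\Gamma(\pi)$ and $\pi=qy/(x+qy)$. Set

$$\omega=\xi(\pi)\,(x+q(\pi)y),\qquad h=\omega^p,\qquad\mathcal N=\{z\in\Omega:\pi(z)\in J_p\}. \tag{4.3}$$

The set $\mathcal N$ is an open sector on which $y>0$ and $x\neq0$.

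In the exceptional case we set

$$\omega=\min\{x+\bar qy,\ (\bar q/\underline q)(x+\underline qy)\},\qquad h=\omega^p,\qquad\mathcal N=\{(0,y):y>0\}.$$

We take $(q,\xi)=(\bar q,1)$ for $x\ge0$ and $(q,\xi)=(\underline q,\bar q/\underline q)$ for $x<0$, and again $\pi=qy/(x+qy)$.

**PROPOSITION 4.2.** *The function $h$ is homogeneous of degree $p$, satisfies $h(e_1)=1$, and has the following properties.*

*(a) $h\asymp n^p(1+|\pi|)^{-\min(p,1)}$. In particular, $h$ extends continuously by zero to $\partial\Omega$.*

*(b) $h$ is a viscosity solution of (1.5). At each $z\in\Omega$ it has an* upper support*: a $C^2$ function $\hat h\ge h$, defined near $z$, such that at $z$*

$$\hat h=h,\qquad L_i\hat h\ge0\ \ (i=0,1,2),\qquad y\hat h_y=p\pi h,\qquad(\hat h^{1/p})_x\ge c_0 .$$

*The constant $c_0>0$ does not depend on $z$.*

*(c) $h$ is $C^1$ near each ray outside $\mathcal N$, with $L_2h>0$ on the rays below $\mathcal N$ and $L_1h>0$ on those above. Near a coordinate half-axis in $\Omega\setminus\mathcal N$, it is smooth and $L_0h>0$. In the regular case, $h$ is smooth in $\mathcal N$, and there $L_0h=0$, $L_1h>0$ and $L_2h>0$.*

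*(d) If $p\le1$, then $h$ is concave and $h\le C\ell^p$.*

*Proof.* Consider first the regular case. On $S$ we have $q'=-gq$ and $\xi'=tg\xi$. Since $qy=\pi(x+qy)$, the terms containing $d\pi$ cancel in $d\omega$. Therefore

$$D\omega=\xi\,(1,q),\qquad y\omega_y/\omega=\pi,\qquad L_1\omega=\xi(\bar q-q),\qquad L_2\omega=\xi(q-\underline q). \tag{4.4}$$

So $\omega$ is $C^1$. As $g$ vanishes at the finite ends of $J_p$, the function $\omega$ is $C^2$ except on the ray $\pi=t_b$.

Where $\pi\in S$, logarithmic differentiation of $\pi/(1-\pi)=q(\pi)y/x$ gives $y\pi_y=\kappa/(1+\kappa g)=\kappa-F$. Differentiation of $\pi=y\omega_y/\omega$ gives $y\pi_y=\kappa+y^2\omega_{yy}/\omega$. Hence

$$y^2\omega_{yy}=-F(\pi)\,\omega\qquad\text{where }\pi\in S, \tag{4.5}$$

and $L_0h=0$ there by (2.1). Where $\pi\notin\bar S$, the function $\omega$ is locally linear, and $L_0h=-\frac12p\sigma^2hF(\pi)\ge0$. Since $F(0)<0$ and $F(1)<0$, part (c) follows.

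Where $\pi\notin S$, one of $L_1h$ and $L_2h$ vanishes. So $h$ is a subsolution. Off the ray $\pi=t_b$ we take $\hat h=h$.

Near that ray, enlarge $S$ slightly to the right of $t_b$. The same formulas then give a smooth function $\hat\omega$ which satisfies (4.5) and equals $\omega$ on and below the ray. Above the ray, $\omega=x+\bar qy$. On the ray, the difference $\hat\omega-(x+\bar qy)$ vanishes together with its gradient, and its second $y$-derivative is positive because $F(t_b)<0$. The $y$-direction is transversal to the ray, so $\hat\omega\ge\omega$ nearby. We take $\hat h=\hat\omega^p$.

A test function touching $h$ from below also touches $\hat h$ from below. So $h$ is a supersolution.

If $p<1$, then $S$ is bounded and $\xi\asymp1$. If $p\ge1$, then $tg(t)=(1-1/p)/t+O(t^{-2})$ at infinity, so $\xi\asymp(1+|t|)^{1-1/p}$. In both cases $\inf\xi>0$, which completes (b). Also $x+qy=|z|/|\Gamma(\pi)|\asymp n/(1+|\pi|)$, which gives (a).

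Let $p\le1$. The Hessian of $\omega$ annihilates $z$ and vanishes outside $\mathcal N$. In $\mathcal N$ we have $\omega_{yy}<0$ by (4.5). So $\omega$ and $h$ are concave. Since $\omega_x=\xi$ is bounded and $\omega(z-\ell(z)e_1)=0$, we have $\omega\le C\ell$. This is (d).

In the exceptional case $F\le0$ everywhere and $F(0)<0$. By (2.1), the $p$-th powers of the two linear functions defining $\omega$ are classical supersolutions, and they serve as upper supports. Off the $y$-axis, one of $L_1h$ and $L_2h$ vanishes. If $\phi$ touches $h$ from above at $(0,y)$, restriction to the axis gives $L_0\phi\le-\frac12p\sigma^2hF(1)=0$. So $h$ is a subsolution. The other assertions follow directly from the formula for $\omega$. $\square$

## 5. Comparison and growth estimates

For a function $D$ and $R>0$ write

$$D_R(z)=R^{-p}D(Rz),\qquad [D]_R=R^{-p}\max_{n=R}D^+ .$$

The map $D\mapsto D_R$ preserves subsolutions of (1.5) and fixes $h$.

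**THEOREM 5.1.** *There is a constant $C_0$, depending only on the parameters in (1.2), with the following property. Let $D$ be upper semicontinuous on $T_R$ and nonpositive on $\partial\Omega\cap T_R$. Suppose that it is a subsolution of (1.5) on $\Omega\cap\{n<R,\ D>0\}$. Then*

$$D\le C_0[D]_R\,(h+R^{-p}n^{2p})\qquad\text{on }T_R. \tag{5.1}$$

*If the hypotheses hold for all $R$, then*

$$D\le C_0\Big(\liminf_{R\to\infty}[D]_R\Big)h\qquad\text{in }\Omega. \tag{5.2}$$

*Proof.* By scaling we may take $R=1$. For a smooth function $\Phi$ and an upper support $\hat h$ at $z$, we have at $z$

$$L_0\Phi(\hat h)=\Phi'(h)L_0\hat h+\beta\big(\Phi(h)-h\Phi'(h)\big)-\tfrac12\sigma^2p^2\pi^2h^2\,\Phi''(h). \tag{5.3}$$

Take $\Phi(t)=1-e^{-t}$. Since $h$ is bounded on $T_1$, Proposition 4.2(a) shows that, for $z\in\Omega\cap T_1$,

$$L_0\Phi(\hat h)\ge c_1h^2(1+\pi^2)\ge c_2n^{2p}$$

with fixed $c_1,c_2>0$. On the other hand, $|L_0(n^{2p})|\le Cn^{2p}$. Fix $\varepsilon\in(0,1)$ with $C\varepsilon<c_2$, and put

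$$\psi=\Phi(h)+\varepsilon n^{2p}.$$

At each $z\in\Omega\cap T_1$, the function $\psi$ is touched from above by $\phi=\Phi(\hat h)+\varepsilon n^{2p}$, and $L_i\phi(z)>0$ for $i=0,1,2$.

Let $a>[D]_1/\varepsilon$. Then $D\le a\psi$ on $\{n=1\}$ and on $\partial\Omega\cap T_1$. A positive maximum of $D-a\psi$ elsewhere in $T_1$ would be a positive local maximum of $D-a\phi$, contrary to the subsolution inequality. Hence $D\le a\psi\le a(h+n^{2p})$. This gives (5.1) with $C_0=1/\varepsilon$, and (5.2) follows. $\square$

The first consequence is that the equation itself limits the growth of solutions.

**PROPOSITION 5.1.** *There is a constant $C$ such that every nonnegative, nondecreasing supersolution $v\in C(\bar\Omega)$ of (1.5) satisfies*

$$v(z)\le C\,v(e_1)\,n(z)^p\qquad\text{whenever }n(z)\ge1. \tag{5.4}$$

*Proof.* Let $H_1=\max_{n=1}h$. Fix $\delta\in(0,1)$ such that $h\le1/(4C_0)$ on $\{n=1,\ \ell\le\delta\}$. For $R\ge1$ put

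$$a=\frac{v(\delta Re_1)}{H_1R^p},\qquad D=ah-v .$$

By Lemma 3.1 with $U\equiv0$, the function $D$ is a subsolution of (1.5). If $n(z)=R$ and $\ell(z)\ge\delta R$, then $z\succeq\delta Re_1$, so $D(z)\le0$. Hence $[D]_R\le a/(4C_0)$.

Inequality (5.1) at $e_1$ now gives $a-v(e_1)\le a/2$. That is,

$$v(\delta Re_1)\le2H_1R^pv(e_1)\qquad(R\ge1).$$

Since $z\preceq C_1n(z)e_1$ for a fixed $C_1\ge1$, the claim follows. $\square$

**PROPOSITION 5.2.** *(a) Every $w\in\mathcal S$ satisfies $w\ge V$.*

*(b) If $p\ge1$, then $V$ is finite.*

*(c) If $V$ is finite, then $V\in\mathcal S$ and $[V]_R\to0$ as $R\to\infty$.*

*Proof.* The conjugate of $U(\cdot\wedge m)$ is at most $\tilde U$. By Theorem 3.1, $V^m$ is therefore a bounded subsolution of (1.4) which vanishes on $\partial\Omega$. By Lemma 3.1 and (5.2), it lies below every nonnegative supersolution in $C(\bar\Omega)$. The same is then true of $V$, which proves (a).

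Let $p\ge1$ and $\varepsilon>0$. By Proposition 4.2(b) and (5.3) with $\Phi(t)=t^{1/p}$, the function $\varepsilon h^{1/p}+\tilde U(\varepsilon c_0)/\beta$ is a supersolution of (1.4). Hence $V$ is finite and $V=o(n)$ at infinity. This proves (b).

For (c), apply Proposition 5.1 to $V^m$ and let $m\to\infty$. This shows that (5.4) holds for the value function of every utility satisfying (1.3). In particular, $V=o(n)$ also when $p<1$. By (2.2) and concavity, for $s,t>0$,

$$\limsup_{m\to\infty}\bar V^m(se_1)\le V((t+s)e_1)-V(te_1)\le\frac st\,V(te_1).$$

The right side tends to zero as $t\to\infty$. By monotonicity, $\bar V^m\to0$ uniformly on bounded sets, and by (2.2), $V^m\to V$ uniformly on bounded sets.

Thus $V$ is continuous, vanishes on $\partial\Omega$, and is a subsolution. For each $c\le m$, the function $V^m$ satisfies the supersolution inequalities with $U(c)-c\phi_x$ in place of $\tilde U(\phi_x)$. So $V$ is a supersolution, and $V\in\mathcal S$.

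Finally, $V^m$ is bounded, so (2.2) and (5.4) give $\limsup_{R\to\infty}[V]_R\le C\bar V^m(e_1)$. Let $m\to\infty$. $\square$

## 6. Classification of the solutions

We need two lemmas on the set where a subsolution touches a multiple of $h$. Both adapt barrier proofs of the strong maximum principle; see Nirenberg (1953) and Bardi and Da Lio (1999).

**LEMMA 6.1.** *Let $H:\bar\Omega\to\mathbb R$ be an upper semicontinuous subsolution of (1.5), homogeneous of degree $p$, with $H\le Ch$ on $\bar\Omega$ for some $C$. If $B=\sup_\Omega H/h$ is positive, then $H=Bh$ on some ray of $\mathcal N$.*

*Proof.* We first show that the supremum is attained. For $0<\delta<B$, the function $D=H-(B-\delta)h$ is a subsolution by Lemma 3.1, and $\sup_\Omega D/h=\delta$. Let

$$\eta(\delta)=\sup\{h(z):n(z)=1,\ D(z)>0\}.$$

Then $[D]_R\le\delta\eta(\delta)$ for all $R$, so (5.2) gives $\eta(\delta)\ge1/C_0$. Hence $H/h$ has supremum $B$ on the compact set $\{n=1,\ h\ge1/(2C_0)\}\subset\Omega$, and it attains this value there.

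Label the rays by $\theta=y/n$. Then

$$\theta_y=\frac x{n^2},\qquad L_1\theta=-\frac{x+\bar qy}{n^2}<0,\qquad L_2\theta=\frac{x+\underline qy}{n^2}>0 .$$

The contact set $\{H=Bh\}$ is relatively closed in $\Omega$. Suppose that it misses $\mathcal N$ and contains a ray below $\mathcal N$. Let $\theta_0$ be the highest such ray. Then $H<Bh$ on the rays slightly above $\theta_0$. Put

$$\varphi=n^p\big(e^{K(\theta-\theta_0)}-1\big),\qquad K>0.$$

At the point $n=1$, $\theta=\theta_0$ we have $L_1\varphi<0$ and $L_0\varphi=-\frac12\sigma^2x^2y^2K^2+O(K)$.

By Proposition 4.2(c), we can choose $K$ and then $\delta>0$ so that the following hold on $\Sigma=\{n=1,\ |\theta-\theta_0|\le\delta\}$. The function $h$ is $C^1$, with $L_2h>0$, and $L_1\varphi<0$. If the ray $\theta_0$ is not on a coordinate axis, then $L_0\varphi<0$. If it is, then $h$ is smooth and $L_0h>0$. Finally, $H<Bh$ at the upper end of $\Sigma$.

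Let $B_\varepsilon=\max_\Sigma(H+\varepsilon\varphi)/h\ge B$. For small $\varepsilon>0$, this ratio is less than $B$ at both ends of $\Sigma$. So the maximum is attained at an inner point $z$. By homogeneity, $\phi=B_\varepsilon\hat h-\varepsilon\varphi$ touches $H$ from above at $z$. Here $\hat h$ is an upper support, taken equal to $h$ in the axis case, and $D\hat h(z)=Dh(z)$. For small $\varepsilon$ we get $L_i\phi(z)>0$ for $i=0,1,2$, a contradiction.

A contact ray above $\mathcal N$ is excluded in the same way: take the lowest one, replace $K$ by $-K$, and exchange $L_1$ and $L_2$. $\square$

For $z_0=(x_0,y_0)\in\mathcal N$, let $\mathcal N(z_0)=\{z\in\mathcal N:|x|>|x_0|\}$ in the regular case, and $\mathcal N(z_0)=\mathcal N$ in the exceptional case.

**LEMMA 6.2.** *Let $A>0$, and let $G\le Ah$ be a subsolution of (1.5). If $G=Ah$ at a point $z_0\in\mathcal N$, then $G=Ah$ on $\mathcal N(z_0)$.*

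*Proof.* Put $h^\sharp=h$ in the regular case and $h^\sharp=(\bar qn/k)^p$ in the exceptional case. Then $h^\sharp\ge h$, with equality on $\mathcal N$. On an open set $O$ with $\mathcal N\subset O\subset\Omega$, the function $h^\sharp$ is smooth and satisfies $L_0h^\sharp\ge0$, $L_1h^\sharp>0$ and $L_2h^\sharp>0$. The function $P=Ah^\sharp-G$ is nonnegative and lower semicontinuous.

Suppose that $P(z_1)>0$ for some $z_1\in\mathcal N(z_0)$. There are $T>0$ and $a\in\mathbb R$ such that the curve $(x_0e^{rt},y_0e^{at})$, $0\le t\le T$, joins $z_0$ to $z_1$. It stays in $\mathcal N$, since $x/y$ is monotone along it. Put

$$X=xe^{-rt}-x_0,\qquad Y=\log(y/y_0)-at,$$

$$Q=\{(t,z):0\le t\le T,\ |X|\le\delta,\ |Y|\le\delta\}.$$

For small $\delta$, the projection of $Q$ lies in $O$, and $P$ has a positive lower bound on the face $t=T$.

Let $\chi(s)=(\delta^2-s^2)^2$ and $\varphi=\varepsilon e^{Kt}\chi(X)\chi(Y)$. Since $(\partial_t+rx\partial_x)X=0$,

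$$\varphi_t-L_0\varphi=\varepsilon e^{Kt}\chi(X)\Big[\tfrac12\sigma^2\chi''(Y)+\big(b-\tfrac12\sigma^2-a\big)\chi'(Y)+(K-\beta)\chi(Y)\Big].$$

With $\rho=\delta^2-Y^2$, the bracket is at least $4\sigma^2\delta^2-C\rho+(K-\beta)\rho^2$, where $C$ does not depend on $K$. Fix $K$ so large that this is nonnegative. Then take $\varepsilon>0$ so small that $\varphi<P$ on the face $t=T$ and $L_i(Ah^\sharp-\varphi)>0$ on $Q$ for $i=1,2$.

The function $P-\varphi$ is negative at $(0,z_0)$. It is nonnegative where $t=T$, $|X|=\delta$ or $|Y|=\delta$. So it has a negative minimum over $Q$ at a point $(t,z)$ lying on none of these faces. There $\varphi_t\le0$, and hence $L_0\varphi\le0$.

Put $\phi=Ah^\sharp-\varphi(t,\cdot)$. Then $G-\phi$ has a positive local maximum at $z$. At that point $\beta G-\mathcal L\phi>L_0\phi\ge0$, $L_1\phi>0$ and $L_2\phi>0$. This contradicts the subsolution property. $\square$

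Below, $\limsup^*$ denotes the upper relaxed limit on $\bar\Omega$ of a locally bounded family. It preserves subsolutions (CIL, Section 6). We also use the following consequence of compactness: if $\limsup^*f_j\le0$ on $\{n=1\}$, then $\max_{n=1}f_j^+\to0$.

**THEOREM 6.1.** *For every $w\in\mathcal S$ there is $A\in[0,\infty)$ such that $Ah\le w\le V+Ah$.*

*Proof.* By Proposition 5.2, $V$ is finite, $V\in\mathcal S$, and $D=w-V\ge0$. By Lemma 3.1, $D$ is a subsolution of (1.5). By Propositions 3.1 and 5.1, $[D]_R$ is bounded for $R\ge1$. So (5.2) shows that

$$A=\sup_\Omega D/h<\infty .$$

It remains to prove that $w\ge Ah$, and we may assume $A>0$.

i) *The supremum is approached at infinity inside $\mathcal N$.* Let $H=\limsup^*_{R\to\infty}D_R$. It is a subsolution of (1.5), homogeneous of degree $p$, and $0\le H\le Ah$. Put $B=\sup_\Omega H/h\le A$. Then $[D-Bh]_R\to0$, so $D\le Bh$ by Lemma 3.1 and (5.2). Hence $B=A$.

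By Lemma 6.1, there are $z_0\in\mathcal N$ and sequences $z_j\to z_0$, $R_j\to\infty$ such that

$$D_{R_j}(z_j)\to Ah(z_0).$$

ii) *Along these scales,*

$$\liminf_{j\to\infty}w_{R_j}(z)\ge Ah(z)\qquad\text{for all }z\in\mathcal N(z_0). \tag{6.1}$$

Otherwise $w_{R_j}(z)\le Ah(z)-\eta$ along a subsequence, for some such $z$ and some $\eta>0$. Let $G$ be the upper relaxed limit of $D_{R_j}$ along that subsequence. It is a subsolution with $G\le Ah$ and $G(z_0)=Ah(z_0)$. By Lemma 6.2, $G(tz)=At^ph(z)$ for $t<1$ close to $1$.

On the other hand, $z-tz\in\Omega$, so every $z'$ near $tz$ satisfies $z'\preceq z$. Since $D\le w$ and $w$ is nondecreasing, $G(tz)\le Ah(z)-\eta$. Letting $t\to1$ gives a contradiction.

iii) *The lower bound spreads to all directions.* The function $Ah-w$ is a subsolution of (1.5) by Lemma 3.1. Hence so are

$$G^1={\limsup_{j\to\infty}}^{*}\,(Ah-w_{R_j}),\qquad G^2={\limsup_{R\to\infty}}^{*}\,(G^1)_R .$$

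By (5.4), both lie between $-Cn^p$ and $Ah$ for some $C$. The function $G^2$ is homogeneous of degree $p$. By (6.1) and monotonicity of $w$,

$$G^1(z')\le A\big(h(z')-h(z)\big)\qquad\text{if }z\in\mathcal N(z_0)\text{ and }z'-z\in\Omega. \tag{6.2}$$

Let $z\in\mathcal N$ and $0<t<1$. For large $R$ and for $z'$ near $z$, we have $Rtz\in\mathcal N(z_0)$ and $Rz'-Rtz\in\Omega$. So (6.2) gives $G^2(z)\le A(1-t^p)h(z)$. Letting $t\to1$, we get $G^2\le0$ on $\mathcal N$. Lemma 6.1 then forces $G^2\le0$ on $\bar\Omega$.

It follows that $[G^1]_R\to0$, and (5.2) gives $G^1\le0$. This in turn means that $[Ah-w]_{R_j}\to0$. A last application of (5.2) gives $Ah\le w$. $\square$

*Proof of the Theorem.* Part (i) is contained in Proposition 5.2, and part (iv) in Proposition 4.1. Let $V$ be finite. By Proposition 5.2(c) and (5.2), we have the following principle.

> (P) If $D\le V$ is upper semicontinuous on $\bar\Omega$ and is a subsolution of (1.5) wherever it is positive, then $D\le0$.

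(ii) Fix $A\ge0$. The function $\max\{V,Ah\}$ is a subsolution of (1.4). The function $V+Ah$ is a supersolution. Indeed, if $\phi$ touches it from below at $z$, then $\phi-A\hat h$ touches $V$ from below at $z$. The required inequalities for $\phi$ follow because $L_i\hat h(z)\ge0$, $\hat h_x(z)\ge0$, and $\tilde U$ is nonincreasing.

Both functions are continuous. Perron's construction (CIL, Lemmas 4.2 and 4.4) gives a function $u$ between them whose upper and lower semicontinuous envelopes $u^*$ and $u_*$ are a subsolution and a supersolution. Since $u^*-u_*\le V$, Lemma 3.1 and (P) give $u^*=u_*$. By Proposition 3.1, this function belongs to $\mathcal S$. We call it $u_A$.

Two elements of $\mathcal S$ lying between $Ah$ and $V+Ah$ differ by at most $V$, so they coincide by Lemma 3.1 and (P). Theorem 6.1 now shows that $\mathcal S=\{u_A:A\ge0\}$. Since $h(e_1)=1$ and $[V]_R\to0$, we have $x^{-p}u_A(x,0)\to A$. Clearly $u_0=V$.

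For $A\le A'$, the functions $u_A-u_{A'}$ and $u_{A'}-u_A-(A'-A)h$ are subsolutions of (1.5) by Lemma 3.1, and both are at most $V$. So (P) completes (1.7).

(iii) Let $p\le1$ and $u=u_A$. The function $v(z)=2u(z/2)$ is a supersolution of (1.4) with $2\tilde U$ in place of $\tilde U$, hence of (1.4) itself. Also $v\ge2^{1-p}Ah\ge Ah$, so $u-v\le V$. By Lemma 3.1 and (P),

$$u(z)\le2u(z/2). \tag{6.3}$$

Let $\hat u$ be as in Lemma 3.1(b). Since $V+Ah$ is concave, $\hat u\le V+Ah$, and so $\hat u-u\le V$. If a maximizing pair for $\hat u(z)$ has $z_1\in\partial\Omega$, then monotonicity and (6.3) give

$$\hat u(z)=\tfrac12u(z_2)\le\tfrac12u(2z)\le u(z).$$

Thus Lemma 3.1(b) applies wherever $\hat u-u>0$, and (P) gives $\hat u\le u$. Being continuous and midpoint concave, $u$ is concave.

If $V$ is uniformly continuous, then $\sup_{\ell\le\delta}V\to0$ as $\delta\to0$. Since $u\le V+CA\ell^p$, Lemma 2.1 shows that $u$ is uniformly continuous.

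Finally, if $p>1$ and $A>0$, then $u_A(x,0)\ge Ax^p$ grows faster than linearly. So $u_A$ is neither concave nor uniformly continuous. $\square$

### Truncated domains

Computations take place on bounded sets. The next result shows how Dirichlet data on the artificial boundary select a solution.

**COROLLARY 6.1.** *Let $V$ be finite. For each large $R$, let $v^R\in C(T_R)$ be a viscosity solution of (1.4) in $\Omega\cap\{n<R\}$ which vanishes on $\partial\Omega\cap T_R$.*

*(a) If $R^{-p}\max_{n=R}|v^R-Ah|\to0$ for some $A\ge0$, then $v^R\to u_A$ uniformly on bounded sets.*

*(b) If $p<1$ and $v^R\ge a\ell$ on $\{n=R\}$ for a fixed $a>0$, then $v^R\to\infty$ at every point of $\Omega$.*

*Proof.* For (a), apply Lemma 3.1 and (5.1) to $\pm(v^R-u_A)$, and use $|u_A-Ah|\le V$.

For (b), fix any $A>0$. Since $h\le C\ell^p$ with $p<1$, the function $Ah-a\ell$ is bounded above. Hence $[Ah-v^R]_R\to0$. By Lemma 3.1 and (5.1), $\liminf_Rv^R\ge Ah$. Let $A\to\infty$. $\square$

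## 7. Conclusions

Under (1.2) and (1.3), the continuous constrained viscosity solutions of the two-asset problem form a half-line when the value function is finite, and there are none otherwise. One coefficient at infinity identifies each solution, and it vanishes exactly for the value function. Concavity selects the value function when $\beta>\beta_*$, whereas for $\beta\le\beta_*$ all solutions are concave. The proof uses the ordering of the rays in the plane and the finiteness of $U(0)$. We make no claim about several stocks or about utilities that are unbounded below.
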